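# Finding Dense Subgraphs with Optimal Spectral Error via Low-Rank Majorants

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Densest $k$-Subgraph (DkS) problem, one selects $k$ vertices of a graph so as to maximize the average degree that they induce. We give an algorithm that, on every graph, misses the optimum by at most $\max\{\mu_{d+1},0\}+2$. Here $\mu_{d+1}$ is the $(d+1)$-th largest *signed* eigenvalue of the adjacency matrix, and the running time is polynomial for fixed $d$. Relative to the guarantee of Papailiopoulos, Mitliagkas, Dimakis and Caramanis, this removes a multiplicative loss of 2, halves the coefficient of the eigenvalue, and eliminates the dependence on the negative spectrum. A reduction from Unique Games shows that our coefficient is the best possible.

If an additional $\epsilon$ fraction of the optimum may be lost, the algorithm takes linear time after the eigenvector computation, for fixed $d$ and $\epsilon$. A variant remains polynomial for $d=O(\log n)$. Our main tool is a solver for indefinite quadratic programs whose iteration count does not depend on the number of variables.

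## 1. Introduction

Let $\mathcal G$ be a simple graph with $n$ vertices and $m\ge1$ edges, and let $2\le k\le n$. The *density* of a vertex set is the average degree of the subgraph that it induces. DkS seeks a $k$-set of the largest density, and we denote that density by $\mathsf{opt}$.

Worst-case guarantees for DkS are weak. The problem has no approximation scheme unless NP has randomized subexponential algorithms (Khot, 2004), and the benchmark ratio on general graphs is $n^{1/4+\epsilon}$ (Bhaskara et al., 2010). This motivates bounds that adapt to the input. Papailiopoulos et al. (2014) showed how to reach density

$$\frac{\mathsf{opt}}{2+o(1)}-2|\lambda_{d+1}|\tag{1}$$

in time $O(kn^{d+1})$, where $\lambda_i$ is the adjacency eigenvalue of $i$-th largest *magnitude*. They avoid the denominator in two cases: for bipartite graphs, and when $\lambda_1,\dots,\lambda_d>0$.

**Our Contributions.** We determine the optimal constants in a guarantee of this form. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues in signed order. For $1\le d<n$, put

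$$\mu_{d+1}^+=\max\{\mu_{d+1},0\}\le|\lambda_{d+1}|,\qquad \rho=\sqrt{\mathsf{opt}/k}<1 .$$

We write $\mathsf{opt}_d$ for the density of our output, which always has exactly $k$ vertices.

**Theorem 1.** *For every graph and every $\epsilon\in(0,1]$, a deterministic algorithm achieves*

$$\mathsf{opt}_d\ \ge\ (1-\epsilon)\,\mathsf{opt}-\mu_{d+1}^+-\rho .\tag{2}$$

*Given $\mu_{d+1}$ and the eigenvectors of $\mu_1,\dots,\mu_d$, it runs in time*

$$O\Big(\big(19(d+1)/\sqrt\epsilon\,\big)^{d+2}\,(m+dn)\Big).$$

*In particular, for fixed $d$, the choice $\epsilon=1/k$ takes time $O(k^{d/2+1}(m+n))$ and gives*

$$\mathsf{opt}_d\ \ge\ \mathsf{opt}-\mu_{d+1}^+-2 .\tag{3}$$

The signed order can matter a great deal. Take a complete multipartite graph with more than $d$ parts of size $s$, and add or delete up to $\Delta$ edges at each vertex. Then $|\lambda_{d+1}|\ge s-\Delta$, so (1) is vacuous once $s\ge\Delta+k/2$. However, $\mu_2\le\Delta$, so the error in (3) is at most $\Delta+2$.

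The dependence on $d$ can also be made singly exponential.

**Theorem 2.** *Bound (2) can be achieved deterministically in total time $(2/\epsilon)^{O(d)}\,\mathrm{poly}(n)$. For fixed $\epsilon>0$ and $d=O(\log n)$, density at least $(1-\epsilon)\,\mathsf{opt}-\mu^+_{d+1}$ can be achieved in polynomial time.*

Thus we get a $(1-2\epsilon)$-approximation whenever only $O(\log n)$ eigenvalues exceed $\epsilon\cdot\mathsf{opt}$. No condition is placed on $k$, on the degrees, or on the negative eigenvalues.

**Computable upper bounds.** Each run also certifies an upper bound on $\mathsf{opt}$ for the graph at hand (Lemma 3).

**Nearly-linear time approximation.** Exact eigenvectors can be avoided at a small cost in the error, with no assumption on spectral gaps or signs.

**Theorem 3.** *Fix $d$ and $\epsilon$. On every graph, a randomized algorithm with total time $O((m+n)\log^2n)$ achieves, with probability at least $0.98$,*

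$$\mathsf{opt}_d\ge(1-\epsilon)\,\mathsf{opt}-\mu_{d+1}^+-\epsilon|\lambda_{d+1}|-\rho .$$

**Optimality.** The coefficient of the eigenvalue in (3) cannot be lowered, even with a much larger additive term.

**Theorem 4.** *Fix $d\ge1$, $c\in[0,1)$ and $\theta\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a $k$-set of density at least*

$$\mathsf{opt}-c\,\mu^+_{d+1}-n^{1-\theta}.$$

For $c<1/2$, the proof uses the 2-to-2 Games Theorem (Khot et al., 2018). For larger $c$, it uses the Unique Games Conjecture (Khot, 2002), which is proved in a recent preprint (OpenAI, 2026). A reader who prefers not to rely on that preprint may read this range as conditional on the conjecture.

Theorems 1 and 3 count real arithmetic operations. Theorems 2 and 4 refer to the Turing model.

### 1.1. Related work

*DkS algorithms:* The closest guarantee for general graphs is (1). Approximation schemes are known for dense graphs with $k=\Omega(n)$ (Arora et al., 1995). Alon et al. (2013) and Barman (2015) obtain additive error $\epsilon k$ for DkS or its bipartite version, in time governed by the approximate rank and by the maximum degree, respectively. Lu et al. (2024) apply the Frank–Wolfe method to a relaxation in which a multiple of the identity is *added* to the adjacency matrix, and prove convergence to local maxima. We *subtract* such a multiple, a device that goes back to Hammer & Rubin (1970), and optimize globally.

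*Low threshold rank:* Graphs with few large eigenvalues have been treated by subspace enumeration (Kolla, 2010; Arora et al., 2010) and by semidefinite hierarchies (Barak et al., 2011; Guruswami & Sinop, 2011).

On a $\Delta$-regular graph, the partitioning algorithm of Guruswami and Sinop already yields an error of the form $\mu^+_{d+1}+O(\epsilon\Delta)$. It takes time $n^{O(d/\epsilon^2)}$ and meets the size constraint approximately. Anderson et al. (2025) enumerate the large positive eigenspace and solve one convex program per guess, an outline that we follow. For quadratic maximization over the hypercube, their error per variable is $O(\epsilon\|\mathbf A\|)$.

Both errors are measured against the norm of the matrix. In DkS, that norm can exceed $\mathsf{opt}$ by a factor of order $n/k$, whereas the $\epsilon$ in (2) multiplies $\mathsf{opt}$ itself.

*Indefinite quadratic programming:* Vavasis (1992) approximates quadratic programs with $d$ eigenvalues of the wrong sign by solving $(n^{O(1)}/\sqrt\epsilon)^d$ convex programs. Del Pia (2026) obtains polynomial time for fixed $d$ in the Turing model. Once our relaxation and rounding are in place, either solver would give (3) in polynomial time for fixed $d$. The running time of Theorem 1 requires removing $n$ from the number of subproblems, which we do in Lemma 4. We know of no earlier bound of this kind for indefinite objectives of unbounded rank.

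## 2. Proposed Algorithm

Let $\mathbf A$ be the adjacency matrix, and let $\mathbf 1_{\mathcal S}$ be the indicator vector of a set $\mathcal S$. A $k$-set has density $\mathsf{den}(\mathcal S)=\mathbf 1_{\mathcal S}^T\mathbf A\mathbf 1_{\mathcal S}/k$. We abbreviate $\Gamma=k\cdot\mathsf{opt}$. Since the graph has an edge, $\Gamma\ge2$.

**The continuous version of DkS.** For $\tau\ge0$, we maximize

$$f(\mathbf x)=\mathbf x^T(\mathbf A-\tau\mathbf I)\mathbf x\quad\text{over}\quad\mathcal P=\{\mathbf x\in\mathbb R^n:\|\mathbf x\|_\infty\le1,\ \|\mathbf x\|_1\le k\}.$$

An optimal $k$-set has value $\Gamma-\tau k$. Every $\mathbf x\in\mathcal P$ satisfies $\|\mathbf x\|_2^2\le k$ and $\mathbf x^T\mathbf A\mathbf x\ge f(\mathbf x)$. The next lemma turns such a point into a subgraph. All proofs omitted from the main text are in the supplemental material.

**Lemma 1.** *Every $\mathbf x\in\mathcal P$ satisfies $|\mathbf x^T\mathbf A\mathbf x|\le2\Gamma$. In time $O(m+n)$, it can be rounded to a $k$-set $\mathcal S$ with*

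$$\mathsf{den}(\mathcal S)\ge\min\{\mathsf{opt},\ \mathbf x^T\mathbf A\mathbf x/k-\rho\}.$$

### 2.1. DkS through a spectral shift

Let $\mathbf Z\in\mathbb R^{n\times d}$ have rank $d$, and let $\tau\ge0$. We call $(\mathbf Z,\tau)$ *admissible* if

$$\mathbf Z^T\mathbf y=\mathbf 0\quad\Longrightarrow\quad\mathbf y^T\mathbf A\mathbf y\le\tau\|\mathbf y\|_2^2 .$$

**Step 1:** *Obtain an admissible pair.* The eigenvectors of $\mu_1,\dots,\mu_d$, together with $\tau=\mu_{d+1}^+$, form one.

**Step 2:** *Maximize $f$ approximately.* Admissibility says that $f$ is concave once the $d$ numbers $\mathbf Z^T\mathbf x$ are fixed. Negative eigenvalues only add concavity, which is why they do not enter the error. The solver is described in Section 3.

**Step 3:** *Round the solution* using Lemma 1.

> **Algorithm 1** `shiftedDkS`$(k,\mathbf A,\mathbf Z,\tau,\epsilon)$
>
> 1. $\hat{\mathbf x}=$ `indefiniteQP`$(f,\mathcal P,\mathbf Z,\epsilon/5)$
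> 2. **Output:** the rounding of $\hat{\mathbf x}$.

**Computational Complexity.** A linear function $\mathbf g^T\mathbf x$ is maximized over $\mathcal P$ by placing $\operatorname{sign}(g_i)$ on the $k$ coordinates with the largest $|g_i|$. Selection does this in time $O(n)$. By Lemma 4 below, Algorithm 1 therefore takes time $O(N^{d+2}(m+dn))$, where

$$N=\big\lceil8(d+1)\sqrt{5/\epsilon}\,\big\rceil\le19(d+1)/\sqrt\epsilon .$$

### 2.2. Approximation Guarantees

**Lemma 2.** *On any admissible pair, Algorithm 1 outputs a set of density at least $(1-\epsilon)\,\mathsf{opt}-\tau-\rho$. If $\tau<\mu_1$, the density is also at least*

$$\frac{(1-\epsilon)\,\mathsf{opt}-\tau}{1-\tau/\mu_1}-\rho .$$

*Proof of Theorem 1.* Apply Lemma 2 and the time bound above to the pair from Step 1. For (3), use $\mathsf{opt}/k<1$ and $\rho<1$. ∎

**Remark 1.** With $\epsilon=1/(2k^2)$, Algorithm 1 also attains the bound $\mathsf{opt}-2|\lambda_{d+1}|$ in both special cases of Papailiopoulos et al. (2014). We verify this after proving Lemma 2.

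**Graph dependent bounds.** The value found by the solver bounds the unknown optimum.

**Lemma 3.** *For an admissible pair and $\epsilon<1$, the point $\hat{\mathbf x}$ of Algorithm 1 satisfies*

$$\mathsf{opt}\le\max\Big\{\tau,\ \frac{f(\hat{\mathbf x})/k+\tau}{1-\epsilon}\Big\}.$$

## 3. The Low-Rank Majorant Framework

This section is not specific to graphs. Let $\mathcal K\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $f(\mathbf x)=\mathbf x^T\mathbf Q\mathbf x+\mathbf q^T\mathbf x$ with $\mathbf Q$ symmetric. We are given a rank-$d$ matrix $\mathbf Z\in\mathbb R^{n\times d}$ such that $\mathbf y^T\mathbf Q\mathbf y\le0$ whenever $\mathbf Z^T\mathbf y=\mathbf 0$. Put

$$R=\max_{\mathcal K}f-\min_{\mathcal K}f,\qquad\mathcal D=\mathcal K-\mathcal K .$$

The algorithm does not need to know $R$. A *step* consists of one linear maximization over $\mathcal K$, one product of $\mathbf Q$ with a vector, and $O(dn)$ further operations.

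**Lemma 4.** *Let $\eta\in(0,1]$ and $N=\lceil8(d+1)/\sqrt\eta\,\rceil$. In $O(N^{d+2})$ steps, Algorithm 2 finds $\hat{\mathbf x}\in\mathcal K$ with $f(\hat{\mathbf x})\ge\max_{\mathcal K}f-\eta R$.*

We make $f$ concave by subtracting a low-rank positive semidefinite form that dominates $\mathbf Q$. The obvious candidate is the positive spectral part of $\mathbf Q$, but it can be far too large on $\mathcal K$. For the adjacency matrix of a star, it takes the value $\sqrt{n-1}/2$ at the indicator of the center, whereas $R=O(k)$ on $\mathcal P$. The following lemma gives a majorant adapted to the feasible set.

**Lemma 5.** *In $\mathrm{poly}(d)$ steps, one can compute $\mathbf B\in\mathbb R^{d\times n}$ and $0\le\kappa\le32(d+1)R$ such that*

$$\mathbf Q\preceq\kappa\,\mathbf B^T\mathbf B\qquad\text{and}\qquad\|\mathbf B\mathbf y\|_\infty\le1\ \text{ for all }\mathbf y\in\mathcal D .$$

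### 3.1. Constructing the majorant

**Rank-1 case.** Here $\mathbf Z$ is a vector $\mathbf z$. Choose $\mathbf w\in\mathcal D$ maximizing $\mathbf z^T\mathbf w$. The linear form $c(\mathbf y)=\mathbf z^T\mathbf y/\mathbf z^T\mathbf w$ then lies in $[-1,1]$ on $\mathcal D$. The vector $\mathbf y-c(\mathbf y)\mathbf w$ is orthogonal to $\mathbf z$, so the form $\mathbf Q$ is nonpositive on it. Expanding gives

$$\mathbf y^T\mathbf Q\mathbf y\le c(\mathbf y)\,\ell(\mathbf y),\qquad\ell(\mathbf y)=\mathbf w^T\mathbf Q\big(2\mathbf y-c(\mathbf y)\mathbf w\big).$$

For $\mathbf y\in\mathcal D$, the form $\ell$ evaluates $\mathbf Q$ only on pairs of vectors of $\mathcal D$, and such values are $O(R)$. The inequality $ab\le(a+b)^2/4$, suitably scaled, then bounds the product by a single square of size $O(R)$.

**General rank-$d$ case.** We replace $\mathbf w$ by $d$ vectors whose images under $\mathbf Z^T$ form a barycentric spanner of $\mathbf Z^T\mathcal D$ (Awerbuch & Kleinberg, 2008). The full proof is in the supplemental material.

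### 3.2. Searching the low-dimensional space

Fix $\mathbf x_0\in\mathcal K$. By Lemma 5, for every $\mathbf u\in\mathbb R^d$ the function

$$F_{\mathbf u}(\mathbf x)=f(\mathbf x)-\kappa\,\|\mathbf B(\mathbf x-\mathbf x_0)-\mathbf u\|_2^2$$

is concave. It never exceeds $f$, and it equals $f$ wherever $\mathbf B(\mathbf x-\mathbf x_0)=\mathbf u$. We let $\mathbf u$ range over a grid and maximize each $F_{\mathbf u}$ by the method of Frank & Wolfe (1956).

> **Algorithm 2** `indefiniteQP`$(f,\mathcal K,\mathbf Z,\eta)$
>
> 1. Compute $\mathbf B$ and $\kappa$, pick $\mathbf x_0\in\mathcal K$, and set $N=\lceil8(d+1)/\sqrt\eta\,\rceil$.
> 2. Split $[-1,1]^d$ into $N^d$ equal cubes.
> 3. For each cube center $\mathbf u$, start at $\mathbf x_0$ and repeat for $r=0,\dots,4N^2-1$:
>    - $\mathbf s_r=\arg\max_{\mathbf s\in\mathcal K}\nabla F_{\mathbf u}(\mathbf x_r)^T\mathbf s$
>    - $\mathbf x_{r+1}=\mathbf x_r+\frac2{r+2}(\mathbf s_r-\mathbf x_r)$
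> 4. **Output:** the final iterate with the largest value of $f$.

## 4. Scaling up

### 4.1. More eigenvalues

For fixed accuracy, the grid of Algorithm 2 has $d^{\Theta(d)}$ points. To prove Theorem 2, we instead cover $\mathbf Z^T\mathcal P$ by $(2/\epsilon)^{O(d)}$ small copies of itself. For each center $\mathbf u$, we maximize $f$ exactly on the slice $\mathbf Z^T\mathbf x=\mathbf u$, where it is concave. One of the slices contains a small perturbation of the optimal indicator vector.

### 4.2. Approximate eigenvectors

Lemma 2 does not require $\mathbf Z$ to be close to an eigenspace. Admissibility suffices, and it can be reached without a spectral gap. For Theorem 3, we run block power iteration twice. The first run removes the eigenvalues of large magnitude. The second, applied to a shifted matrix, removes the largest remaining positive ones.

## 5. Tightness of the Guarantee

The insensitivity to negative eigenvalues also leads to the lower bound. A balanced complete multipartite graph rewards a set for meeting all parts equally, yet it has only one positive eigenvalue. We use such a graph to enforce one label per vertex of a unique game, and superimpose the constraints of the game with a small weight. The second eigenvalue is then essentially bounded by that weight.

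A *unique game* is a loopless multigraph together with a finite label set and, on each edge, a bijection that prescribes the label of one endpoint from that of the other. Its value $\mathsf{val}$ is the largest fraction of edges that a labeling satisfies.

**Lemma 6.** *Fix a rational $\gamma\in(0,1/2]$ and $\theta\in(0,1)$. From a unique game, one can compute in polynomial time a simple graph on $n$ vertices, a size $k$, and numbers $b$ and $h>0$ such that*

$$|\mathsf{opt}-b-h\cdot\mathsf{val}|\le\gamma h,\qquad\mu_2\le(1+\gamma)h,\qquad n^{1-\theta}\le\gamma h .$$

*Proof of Theorem 4.* For every $\delta>0$, it is NP-hard to distinguish $\mathsf{val}\ge\alpha$ from $\mathsf{val}\le\delta$. This holds with $\alpha=1/2-\delta$ by Khot et al. (2018), and with $\alpha=1-\delta$ by OpenAI (2026). Edge weights, if present, can be rounded to parallel edges at an arbitrarily small change in value.

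Choose $\delta$ and $\gamma$ so that $4\gamma<\alpha-\delta-c$, and run the supposed algorithm on the graph of Lemma 6. If $\mathsf{val}\ge\alpha$, then $\mu_{d+1}^+\le(1+\gamma)h$ shows that the output has density at least

$$b+h\big(\alpha-\gamma-c(1+\gamma)-\gamma\big)\ \ge\ b+h(\alpha-c-3\gamma)\ >\ b+h(\delta+\gamma).$$

If $\mathsf{val}\le\delta$, no $k$-set has density above $b+h(\delta+\gamma)$. The output therefore distinguishes the two cases. ∎

**Remark 2.** Theorem 4 matches the additive bound (3). It does not rule out a smaller coefficient when a constant fraction of $\mathsf{opt}$ may also be lost.

---

# Supplemental Material

## 1. Proof of Lemma 1: From vectors to subgraphs

We use pipage rounding (Ageev & Sviridenko, 2004), moving mass only between nonadjacent vertices as in Motzkin & Straus (1965).

Replace the coordinates of $\mathbf x$ by their absolute values, and raise them within $[0,1]$ until they sum to $k$. Since $\mathbf A$ is nonnegative, the new value of $\mathbf x^T\mathbf A\mathbf x$ is at least the absolute value of the old one.

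**Reducing to a clique.** Process the vertices in order of nondecreasing degree. Keep a list $\mathcal C$ of the processed vertices with fractional coordinates. This list will always be a clique.

To process $i$, repeat the following while $x_i$ is fractional and some $j\in\mathcal C$ is not adjacent to $i$. Along the direction $\mathbf e_i-\mathbf e_j$, the function $\mathbf x^T\mathbf A\mathbf x$ is affine, with slope $2[\mathbf A\mathbf x]_i-2[\mathbf A\mathbf x]_j$. Move along this line, without decreasing the function, until $x_i$ or $x_j$ is integral. Remove $j$ from $\mathcal C$ if $x_j$ is integral. If $x_i$ is still fractional when the loop ends, then $i$ is adjacent to all of $\mathcal C$, and we add it to $\mathcal C$.

These moves do not change $[\mathbf A\mathbf x]_i$, so we compute it once. A single scan of $\mathcal C$ finds the partners $j$, skipping at most $\deg(i)$ neighbors. A move costs $O(1+\deg(j))$, and we charge it to $j$ if $j$ leaves $\mathcal C$. Otherwise it is the last move for $i$, and we charge it to $i$, using $\deg(j)\le\deg(i)$. The total cost, including a counting sort of the degrees, is $O(m+n)$.

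**Rounding the clique.** If $\mathcal C$ ends up empty, then $\mathbf x$ is the indicator of a $k$-set and both claims hold. Otherwise, $s=\sum_{j\in\mathcal C}x_j$ is an integer with $1\le s\le\min\{k,|\mathcal C|-1\}$. Let $\mathcal I=\{i:x_i=1\}$, and let $r_j$ count the neighbors of $j$ in $\mathcal I$. Then

$$\mathbf x^T\mathbf A\mathbf x=\mathbf 1_{\mathcal I}^T\mathbf A\mathbf 1_{\mathcal I}+2\sum_{j\in\mathcal C}r_jx_j+s^2-\sum_{j\in\mathcal C}x_j^2 .$$

Form $\mathcal S$ by adding to $\mathcal I$ the $s$ vertices of $\mathcal C$ with the largest $r_j$. The linear term does not decrease, and the last sum becomes $s$. Hence

$$\mathbf x^T\mathbf A\mathbf x-\mathbf 1_{\mathcal S}^T\mathbf A\mathbf 1_{\mathcal S}\le\sum_{j\in\mathcal C}x_j(1-x_j)\le\min\{s,|\mathcal C|/4\}.\tag{4}$$

If $s=k$, then $\mathcal S$ is a clique. It is therefore optimal, and $s\le k(k-1)=\Gamma$.

If $s<k$, then $\mathcal C$ contains a clique on $s+1\le k$ vertices. Thus $s(s+1)\le\Gamma$, and the loss in density is at most $s/k\le\sqrt\Gamma/k=\rho$.

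In both cases, $\mathbf x^T\mathbf A\mathbf x\le\Gamma+s\le2\Gamma$. ∎

## 2. The indefinite solver

### 2.1. Proof of Lemma 5: Building the majorant

We use the following result.

**Proposition 1** (Awerbuch & Kleinberg, 2008). *Let $\mathcal X\subset\mathbb R^d$ be a compact set that spans $\mathbb R^d$. With $\mathrm{poly}(d)$ linear optimizations over $\mathcal X$ and $\mathrm{poly}(d)$ other operations, one can find $d$ points of $\mathcal X$ such that every point of $\mathcal X$ is a linear combination of them with coefficients in $[-2,2]$.*

We first bound $\mathbf Q$ on $\mathcal D$. For $\mathbf y=\mathbf x-\mathbf x'$ with $\mathbf x,\mathbf x'\in\mathcal K$,

$$\mathbf y^T\mathbf Q\mathbf y=2\Big(f(\mathbf x)+f(\mathbf x')-2f\big(\tfrac{\mathbf x+\mathbf x'}2\big)\Big)\in[-4R,4R].\tag{5}$$

The set $\mathcal D$ is convex and symmetric. Hence, for $\mathbf y,\mathbf y'\in\mathcal D$, the vectors $\mathbf y_\pm=(\mathbf y\pm\mathbf y')/2$ lie in $\mathcal D$, and

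$$|\mathbf y^T\mathbf Q\mathbf y'|=|\mathbf y_+^T\mathbf Q\mathbf y_+-\mathbf y_-^T\mathbf Q\mathbf y_-|\le8R.\tag{6}$$

The set $\mathbf Z^T\mathcal D$ spans $\mathbb R^d$. A linear optimization over it takes two optimizations over $\mathcal K$, and these also supply a preimage in $\mathcal D$. Proposition 1 therefore gives a matrix $\mathbf W=[\mathbf w_1\cdots\mathbf w_d]$ with columns in $\mathcal D$ such that

$$\mathbf C=(\mathbf Z^T\mathbf W)^{-1}\mathbf Z^T\quad\text{satisfies}\quad\|\mathbf C\mathbf y\|_\infty\le2\ \text{ for all }\mathbf y\in\mathcal D .$$

For every $\mathbf y\in\mathbb R^n$ we have $\mathbf Z^T(\mathbf y-\mathbf W\mathbf C\mathbf y)=\mathbf 0$. Thus $(\mathbf y-\mathbf W\mathbf C\mathbf y)^T\mathbf Q(\mathbf y-\mathbf W\mathbf C\mathbf y)\le0$, which rearranges to

$$\mathbf y^T\mathbf Q\mathbf y\le(\mathbf C\mathbf y)^T(\mathbf L\mathbf y),\qquad\mathbf L=\mathbf W^T\mathbf Q(2\mathbf I-\mathbf W\mathbf C).\tag{7}$$

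For $\mathbf y\in\mathcal D$, inequality (6) gives

$$|[\mathbf L\mathbf y]_j|\le2|\mathbf w_j^T\mathbf Q\mathbf y|+\sum_{i=1}^d|[\mathbf C\mathbf y]_i|\,|\mathbf w_j^T\mathbf Q\mathbf w_i|\le16(d+1)R .$$

Forming $\mathbf C$ and $\mathbf L$ takes $O(d)$ steps. With $2d$ more linear optimizations, we compute

$$t=\tfrac12\max_{\mathbf y\in\mathcal D}\|\mathbf L\mathbf y\|_\infty\le8(d+1)R .$$

If $t=0$, then $\mathbf L=\mathbf 0$ because $\mathcal D$ has nonempty interior. In that case $\mathbf Q\preceq\mathbf 0$ by (7), and we take $\kappa=0$ and $\mathbf B=\mathbf 0$.

Otherwise, set $\kappa=4t$ and $\mathbf B=(\mathbf C+\mathbf L/t)/4$. Then $\|\mathbf B\mathbf y\|_\infty\le1$ on $\mathcal D$. For all $\mathbf y\in\mathbb R^n$, inequality (7) gives

$$\mathbf y^T\mathbf Q\mathbf y\le t\,(\mathbf C\mathbf y)^T(\mathbf L\mathbf y/t)\le\tfrac t4\,\|\mathbf C\mathbf y+\mathbf L\mathbf y/t\|_2^2=\kappa\|\mathbf B\mathbf y\|_2^2 .\qquad∎$$

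### 2.2. Proof of Lemma 4: The grid search

Put $H=32(d+1)^2R$, so that $H/N^2\le\eta R/2$. Let $\mathbf x_*$ maximize $f$. The point $\mathbf B(\mathbf x_*-\mathbf x_0)$ lies in $[-1,1]^d$, so some cube center $\mathbf u$ is within $1/N$ of it in every coordinate. For this $\mathbf u$,

$$\max_{\mathcal K}F_{\mathbf u}\ge F_{\mathbf u}(\mathbf x_*)\ge f(\mathbf x_*)-\kappa d/N^2\ge f(\mathbf x_*)-\eta R/2.\tag{8}$$

The rest is the standard affine-invariant analysis of Frank–Wolfe (Jaggi, 2013). By Lemma 5 and (5), every $\mathbf y\in\mathcal D$ satisfies

$$0\le\mathbf y^T(\kappa\mathbf B^T\mathbf B-\mathbf Q)\mathbf y\le\kappa d+4R\le H .$$

Let $g_r=\max_{\mathcal K}F_{\mathbf u}-F_{\mathbf u}(\mathbf x_r)$. Concavity and the choice of $\mathbf s_r$ give $\nabla F_{\mathbf u}(\mathbf x_r)^T(\mathbf s_r-\mathbf x_r)\ge g_r$. Expanding the quadratic $F_{\mathbf u}$ around $\mathbf x_r$, we obtain

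$$g_{r+1}\le\frac r{r+2}\,g_r+\frac{4H}{(r+2)^2}.$$

In particular $g_1\le H$. Induction gives $g_r\le4H/(r+2)$ for all $r\ge1$, because $(r+1)(r+3)\le(r+2)^2$.

After $4N^2$ iterations, the gap is at most $H/N^2\le\eta R/2$. Together with (8) and $f\ge F_{\mathbf u}$, this proves the error bound. The number of steps is $O(N^{d+2})+\mathrm{poly}(d)=O(N^{d+2})$. ∎

## 3. Approximation Guarantees

### 3.1. Proofs of Lemmas 2 and 3

If $\tau>\mathsf{opt}$, both lemmas are trivial. Suppose that $\tau\le\mathsf{opt}$. By Lemma 1, we have $-2\Gamma-\tau k\le f\le2\Gamma$ on $\mathcal P$, so $R\le5\Gamma$. Lemma 4 with $\eta=\epsilon/5$ yields

$$f(\hat{\mathbf x})\ge(1-\epsilon)\Gamma-\tau k .\tag{9}$$

Rearranging (9) gives Lemma 3. Combining (9) with $\hat{\mathbf x}^T\mathbf A\hat{\mathbf x}\ge f(\hat{\mathbf x})$ and Lemma 1 gives the first bound of Lemma 2.

For the second bound, $\|\hat{\mathbf x}\|_2^2\ge\hat{\mathbf x}^T\mathbf A\hat{\mathbf x}/\mu_1$ implies

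$$f(\hat{\mathbf x})\le(1-\tau/\mu_1)\,\hat{\mathbf x}^T\mathbf A\hat{\mathbf x}.$$

Now apply (9) and Lemma 1. The minimum in Lemma 1 is harmless: since $\mathsf{opt}\le\mu_1$, the claimed bound is at most $\mathsf{opt}$. ∎

**Verification of Remark 1.** Take $\tau=\mu^+_{d+1}$ and $\epsilon=1/(2k^2)$, so that $\epsilon\Gamma\le1/2$.

In a bipartite graph $|\mathcal C|\le2$, so (4) and (9) give $k(\mathsf{opt}-\mathsf{opt}_d)\le k\tau+1$. The left side is a nonnegative even integer. It therefore vanishes if $k\tau<1$, and it is at most $2k\tau$ otherwise.

If $\lambda_1,\dots,\lambda_d>0$, then $|\lambda_{d+1}|\ge-\mu_n\ge1$. Moreover, $\rho+\epsilon\,\mathsf{opt}\le\sqrt{1-1/k}+1/(2k)\le1$. The error in (2) is thus at most $2|\lambda_{d+1}|$.

### 3.2. Proof of Theorem 2

Decreasing $\epsilon$ by at most a factor of 2, we assume that it is a power of $1/2$.

**A rational admissible pair.** A rational symmetric matrix can be factored in polynomial time as $\mathbf L\mathbf D\mathbf L^T$, with $\mathbf L$ rational and invertible and $\mathbf D$ diagonal (Del Pia, 2022, Corollary 1). For $\mathbf A-\tau\mathbf I$, the number $r$ of positive entries of $\mathbf D$ equals the number of eigenvalues of $\mathbf A$ above $\tau$, by Sylvester's law of inertia.

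By binary search, find the least multiple $\tau\in[0,n]$ of $\epsilon/k$ for which $r\le d$. Since $\mathsf{opt}\ge2/k$,

$$\tau\le\mu^+_{d+1}+\epsilon/k\le\mu^+_{d+1}+\epsilon\,\mathsf{opt}/2 .\tag{10}$$

Let $\mathbf Z$ consist of the $r$ columns of $\mathbf L$ that correspond to positive entries of $\mathbf D$. Then $(\mathbf Z,\tau)$ is admissible. If $r=0$, we skip the covering step and treat $\mathcal P$ as the only slice.

**Covering the projection.** Let $\mathcal X=\mathbf Z^T\mathcal P\subset\mathbb R^r$ and $\eta=\epsilon/32$. We construct a set $\mathcal U$ with

$$\mathcal X\subseteq\mathcal U+\eta\mathcal X .$$

Singly exponential constructions of such nets are known (Alon et al., 2013; Dadush, 2013). For completeness, we give a short one.

The polytope $\mathcal X$ is symmetric, and the norm that it defines can be computed by linear programming. The set $\mathcal P$ contains the unit $\ell_1$ ball, and $\mathbf Z^T$ has a right inverse of polynomial bit size. We can therefore compute a polynomially bounded integer $\beta$ with

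$$2^{-\beta}[-1,1]^r\subseteq\mathcal X\subseteq2^\beta[-1,1]^r .$$

Let $\mathcal X_i=\mathcal X\cap2^i[-1,1]^r$. Then $\mathcal X_i\subseteq\mathcal X_{i+1}\subseteq2\mathcal X_i$.

Call $\mathcal T$ a *half-net* of $\mathcal X_i$ if $|\mathcal T|\le11^r$ and $\mathcal X_i\subseteq\mathcal T+\frac12\mathcal X_i$. Iterating this inclusion gives, for every $j\ge1$,

$$\mathcal X_i\subseteq\mathcal T+\tfrac12\mathcal T+\dots+2^{1-j}\mathcal T+2^{-j}\mathcal X_i,\tag{11}$$

where sums of sets are Minkowski sums.

The cube $\mathcal X_{-\beta}$ has a half-net of $2^r$ points. Given a half-net $\mathcal T$ of $\mathcal X_i$, let $\mathcal T'=2\mathcal T+\mathcal T+\frac12\mathcal T$. By (11) with $j=3$,

$$\mathcal X_{i+1}\subseteq2\mathcal X_i\subseteq\mathcal T'+\tfrac14\mathcal X_{i+1}.$$

Now work in the norm of $\mathcal X_{i+1}$. Discard the points of $\mathcal T'$ with norm above $5/4$. From the rest, greedily choose a maximal subset with pairwise distances above $1/4$. Every point of $\mathcal X_{i+1}$ is within $1/2$ of this subset. The balls of radius $1/8$ around its points are disjoint and lie in the ball of radius $11/8$, so it has at most $11^r$ points. It is therefore a half-net of $\mathcal X_{i+1}$.

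Each stage uses $2^{O(r)}$ linear programs and at most doubles the common denominator of the points. After $2\beta$ stages, we have a half-net of $\mathcal X$. Then (11) with $2^{-j}=\eta$ gives $\mathcal U$, of size at most $11^{rj}=(2/\epsilon)^{O(d)}$.

**Optimizing on slices.** For each $\mathbf u\in\mathcal U$, maximize $f$ on the slice $\{\mathbf x\in\mathcal P:\mathbf Z^T\mathbf x=\mathbf u\}$, if it is nonempty. The function $f$ is concave on the affine space $\mathbf Z^T\mathbf x=\mathbf u$. After parametrizing that space and adding variables for the $|x_i|$, we have a convex quadratic program of polynomial size. Such programs can be solved exactly in polynomial time (Kozlov et al., 1979).

Let $\mathbf x_*$ be the indicator of an optimal $k$-set. The point $(1-\eta)\mathbf Z^T\mathbf x_*$ lies in $\mathcal X$. By the covering property and symmetry, there are $\mathbf u\in\mathcal U$ and $\mathbf z\in\mathcal P$ such that

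$$\mathbf x'=(1-\eta)\mathbf x_*+\eta\mathbf z\in\mathcal P$$

lies in the slice of $\mathbf u$. Lemma 1 gives $\mathbf z^T\mathbf A\mathbf z\ge-2\Gamma$. By polarization, as in (6), it also gives $\mathbf x_*^T\mathbf A\mathbf z\ge-4\Gamma$. Hence

$$f(\mathbf x')\ge\big((1-\eta)^2-8\eta(1-\eta)-2\eta^2\big)\Gamma-\tau k\ge(1-10\eta)\Gamma-\tau k .$$

Round the best point found over all slices. Since $10\eta\le\epsilon/2$, Lemma 1 and (10) yield (2).

**Removing $\rho$.** Run the procedure above with $\epsilon/2$. If $\Gamma\ge4/\epsilon^2$, then $\rho=\mathsf{opt}/\sqrt\Gamma\le\epsilon\,\mathsf{opt}/2$, and the second claim follows. Otherwise, the edges of an optimal subgraph touch fewer than $4/\epsilon^2$ vertices. We then find an optimum by trying all sets of at most $\min\{k,4/\epsilon^2\}$ vertices, padded arbitrarily to size $k$. Running both procedures and keeping the better set takes polynomial time for fixed $\epsilon$ and $d=O(\log n)$. ∎

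## 4. Proof of Theorem 3: Nearly-linear time

We use the gap-free guarantee for block power iteration. Matrix norms below are spectral norms.

**Proposition 2** (see Musco & Musco, 2015, Theorem 1). *Fix $d$ and $\delta\in(0,1)$. Let $\mathbf M$ be a symmetric $n\times n$ matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Using $O(\log n)$ matrix–vector products and $O(n\log n)$ other operations, one can compute $\mathbf Z\in\mathbb R^{n\times d}$ with orthonormal columns such that, with probability at least $0.99$,*

$$\|(\mathbf I-\mathbf Z\mathbf Z^T)\mathbf M\|\le(1+\delta)\,\sigma_{d+1}.$$

Write $\sigma=|\lambda_{d+1}|$, $\mu=\mu^+_{d+1}\le\sigma$ and $\delta=\epsilon/5$.

Apply Proposition 2 to $\mathbf A$ to obtain $\mathbf Z_1$. Let $\boldsymbol\Pi=\mathbf I-\mathbf Z_1\mathbf Z_1^T$ and $\mathbf A'=\boldsymbol\Pi\mathbf A\boldsymbol\Pi$. On success, $\|\mathbf A'\|\le2\sigma$.

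Let $\mathbf V$ hold the eigenvectors of $\mu_1,\dots,\mu_d$. If $\mathbf V^T\boldsymbol\Pi\mathbf y=\mathbf 0$, then $\mathbf y^T\mathbf A'\mathbf y\le\mu\|\boldsymbol\Pi\mathbf y\|_2^2\le\mu\|\mathbf y\|_2^2$. By the Courant–Fischer theorem, the $(d+1)$-th largest eigenvalue of $\mathbf A'$ is at most $\mu$.

For each $s=2^i/k$ with $0\le i\le\lceil\log_2(2nk)\rceil$, do the following.

1. Apply Proposition 2 to $\mathbf A'+s\mathbf I$ to obtain $\mathbf Z_2$.
2. Let $\mathbf Z$ be a basis of the column span of $[\mathbf Z_1\ \mathbf Z_2]$. It has at most $2d$ columns.
3. Run Algorithm 1 with accuracy $\delta$ for each $\tau=(\delta/k)(1+\delta)^j$, $j=0,1,\dots$, up to the first value that is at least $k$.

Return the densest set found. There are $O(\log n)$ values of $s$. A product with $\mathbf A'+s\mathbf I$ costs $O(m+n)$, so each value of $s$ costs $O((m+n)\log n)$.

One of these values satisfies $2\sigma\le s\le4\sigma+1/k$. With probability at least $0.98$, both the first application of Proposition 2 and the one for this $s$ succeed. In that event, $\mathbf A'+s\mathbf I$ is positive semidefinite, and its $(d+1)$-th singular value is at most $\mu+s$. Hence, for $\mathbf Z^T\mathbf y=\mathbf 0$,

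$$\mathbf y^T\mathbf A\mathbf y+s\|\mathbf y\|_2^2=\mathbf y^T(\mathbf I-\mathbf Z_2\mathbf Z_2^T)(\mathbf A'+s\mathbf I)\mathbf y\le(1+\delta)(\mu+s)\|\mathbf y\|_2^2 .$$

So $(\mathbf Z,\tau)$ is admissible for every $\tau\ge\tau_0=\mu+\delta(\mu+s)$. Since $1/k\le\mathsf{opt}$,

$$\delta/k\le\tau_0\le\mu+5\delta\sigma+\delta\,\mathsf{opt}.$$

If $\tau_0\ge\mathsf{opt}$, the bound in the theorem is nonpositive and there is nothing to prove. Otherwise, some tested $\tau$ lies in $[\tau_0,\tau_0+\delta\,\mathsf{opt}]$. For this $\tau$, Lemma 2 gives density at least

$$(1-3\delta)\,\mathsf{opt}-\mu-5\delta\sigma-\rho\ \ge\ (1-\epsilon)\,\mathsf{opt}-\mu-\epsilon\sigma-\rho .\qquad∎$$

## 5. Proof of Lemma 6: From Unique Games to DkS

The proof uses three standard devices: splitting vertices according to their degrees, the label-extended graph, and pseudorandom blocks defined by inner products.

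### 5.1. A weighted instance

Let the game have edge set $E$ and label set $[q]$, and discard isolated vertices. Replace each vertex $v$ by $\deg(v)$ copies, for a total of $\nu=2|E|$ copies. For a copy $i$ of $u$, a copy $j$ of $v$, and labels $a,a'$, define

$$M_{(i,a),(j,a')}=\frac{\#\{\text{edges between }u\text{ and }v\text{ satisfied by }u\mapsto a,\ v\mapsto a'\}}{\deg(u)\deg(v)} .$$

The matrix $\mathbf M$ is symmetric and nonnegative, and its entries vanish when $i=j$. Because the constraints are bijections, each row sums to 1. Thus $\|\mathbf M\|\le1$.

Writing $\mathbf J$ for an all-ones matrix, let

$$\mathbf W=(1-\gamma)(\mathbf J_\nu-\mathbf I_\nu)\otimes\mathbf J_q+\gamma\mathbf M .$$

This matrix has order $\ell=\nu q$, entries in $[0,1]$, and zero diagonal.

**Proposition 3.** *Let $w=(1-\gamma)(\nu-1)+\gamma\,\mathsf{val}$. Some $\mathbf z\in\{0,1\}^\ell$ with coordinate sum $\nu$ has $\mathbf z^T\mathbf W\mathbf z/\nu=w$. Every $\mathbf z\in[0,1]^\ell$ with coordinate sum $\nu$ has $\mathbf z^T\mathbf W\mathbf z/\nu\le w+\gamma^2/2$.*

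*Proof.* Put $y_i=\sum_az_{i,a}$. Since $\sum_iy_i=\nu$,

$$\mathbf z^T\mathbf W\mathbf z=(1-\gamma)\Big(\nu^2-\nu-\sum_i(y_i-1)^2\Big)+\gamma\,\mathbf z^T\mathbf M\mathbf z .\tag{12}$$

For the first claim, give each copy the label of its vertex in an optimal labeling. Then every $y_i$ equals 1, and each satisfied edge contributes 2 to $\mathbf z^T\mathbf M\mathbf z$. Hence $\mathbf z^T\mathbf M\mathbf z=\nu\cdot\mathsf{val}$.

For the second claim, let $z'_{i,a}=z_{i,a}/\max\{1,y_i\}$. Let $\pi_v(a)$ be the average of $z'_{i,a}$ over the copies $i$ of $v$. Each $\pi_v$ has total mass at most 1, so it can be increased to a probability distribution. Labeling the vertices independently from these distributions shows that

$$\mathbf z'^T\mathbf M\mathbf z'=2\sum_{e=uv\in E}\ \sum_{(a,a')\text{ satisfying }e}\pi_u(a)\,\pi_v(a')\le\nu\cdot\mathsf{val}.$$

The entries of $\mathbf M(\mathbf z+\mathbf z')$ lie in $[0,2]$. Also, the numbers $y_i-1$ sum to zero, so

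$$\|\mathbf z-\mathbf z'\|_1=\sum_i\max\{y_i-1,0\}=\tfrac12\sum_i|y_i-1| .$$

It follows that

$$\mathbf z^T\mathbf M\mathbf z=\mathbf z'^T\mathbf M\mathbf z'+(\mathbf z-\mathbf z')^T\mathbf M(\mathbf z+\mathbf z')\le\nu\cdot\mathsf{val}+\sum_i|y_i-1| .$$

Substitute this into (12), and use $\gamma|x|-(1-\gamma)x^2\le\gamma^2/(4(1-\gamma))\le\gamma^2/2$ with $x=y_i-1$. ∎

### 5.2. Removing the weights

Let $p$ be the least prime that is at least $(4\ell/\gamma^2)^{\lceil1/\theta\rceil}$, and let $t=p^4$. By Bertrand's postulate, both are polynomial in $\ell$.

Our graph has vertex set $[\ell]\times\mathbb F_p^4$, so $n=\ell t$. Join $(\alpha,\mathbf u)$ and $(\beta,\mathbf v)$ when

$$\langle\mathbf u,\mathbf v\rangle\bmod p\ \in\ \{0,1,\dots,\lfloor pW_{\alpha\beta}\rfloor-1\}.$$

The rule is symmetric, and it creates no loops because $W_{\alpha\alpha}=0$. Let $\mathbf A$ be the adjacency matrix.

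**Proposition 4.** $\|\mathbf A-\mathbf W\otimes\mathbf J_t\|\le\gamma^2t/2$.

*Proof.* Let $\omega$ be a primitive $p$-th root of unity. For a residue $c$, the indicator of $\langle\mathbf u,\mathbf v\rangle=c$ equals

$$\frac1p\sum_{j\in\mathbb F_p}\omega^{j(\langle\mathbf u,\mathbf v\rangle-c)} .$$

View this as a $t\times t$ matrix indexed by $\mathbf u$ and $\mathbf v$. The term $j=0$ contributes $\mathbf J_t/p$. For $j\ne0$, the matrix $(\omega^{j\langle\mathbf u,\mathbf v\rangle})$ has orthogonal rows of length $\sqrt t=p^2$. The indicator matrix is therefore within $p^2$ of $\mathbf J_t/p$ in norm.

Each block of $\mathbf A$ is a sum of at most $p$ such matrices, and the floor changes its weight by less than $1/p$. So block $(\alpha,\beta)$ is within $p^3+t/p=2t/p$ of $W_{\alpha\beta}\mathbf J_t$. A matrix with $\ell\times\ell$ blocks has norm at most $\ell$ times its largest block norm, and $2\ell t/p\le\gamma^2t/2$. ∎

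### 5.3. Completing the proof

Set

$$k=\nu t,\qquad b=(1-\gamma)(\nu-1)t,\qquad h=\gamma t .$$

**The optimum.** For a $k$-set $\mathcal S$, let $z_\alpha$ be the fraction of $\{\alpha\}\times\mathbb F_p^4$ that it contains. Then $\mathbf z\in[0,1]^\ell$ has coordinate sum $\nu$, and every $0/1$ vector with this sum arises from some $k$-set. By Proposition 4,

$$\big|\mathsf{den}(\mathcal S)-t\,\mathbf z^T\mathbf W\mathbf z/\nu\big|\le\gamma^2t/2 .$$

Since $tw=b+h\cdot\mathsf{val}$, Proposition 3 gives $|\mathsf{opt}-b-h\cdot\mathsf{val}|\le\gamma^2t=\gamma h$.

**The second eigenvalue.** The matrix $(\mathbf J_\nu-\mathbf I_\nu)\otimes\mathbf J_q\otimes\mathbf J_t$ has exactly one positive eigenvalue. By Weyl's inequality and Proposition 4,

$$\mu_2\le\gamma\|\mathbf M\otimes\mathbf J_t\|+\gamma^2t/2\le(1+\gamma)h .$$

**The size.** We have $t^\theta\ge p^\theta\ge\ell/\gamma^2$. Therefore $n^{1-\theta}\le\ell\,t^{1-\theta}\le\gamma^2t=\gamma h$. ∎
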